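# TWO-SIDED FLEXIBLE KRYLOV METHODS: SHARP WORST-CASE CONVERGENCE WITH MATCHED AND UNMATCHED INEXACT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible QMR solves two inner systems per step, one with a preconditioner $M$ and one with $M^H$. We determine how fast any Krylov method built from these two inexact solves can converge. The analysis is in exact arithmetic, and in the worst case over non-Hermitian systems of arbitrary order with $\kappa_2(AM^{-1})\le\kappa$ and $\kappa_2(M)\le\mu$. If the solves are stopped independently at relative residuals $\varepsilon_1,\varepsilon_2<1$, the optimal convergence factor is given by a conformal map. It is less than one exactly when three explicit angles sum to less than $\pi$. When the two angles attached to the solves sum to less than $\pi/2$, the number of steps per digit grows like $\kappa^{\pi/(\pi-\varphi)}$, where $\sin\varphi=\varepsilon_1\sqrt{1-\varepsilon_2^2}+\frac12(\mu+\mu^{-1})\varepsilon_2\sqrt{1-\varepsilon_1^2}$. If instead both solves of a step use one matrix $M_i$ with $\|I-MM_i^{-1}\|\le\varepsilon<1$, the adjoint solve coming first, the same law holds with $\varphi=2\arctan\varepsilon$, for every $\mu$. Given bounds on the parameters, an explicit method storing $O(\log\kappa\log\log\kappa)$ vectors attains both orders.

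**Key words.** Krylov subspace methods, flexible preconditioning, inner-outer iterations, unmatched adjoint

**AMS subject classification.** 65F10

## 1. Introduction.

The flexible quasi-minimal residual method (FQMR) of Szyld and Vogel [18] is a short-recurrence method for nonsingular non-Hermitian systems
$$Ax=b.$$
Given a right preconditioner $M$, each of its steps requires approximate solutions of two inner systems,
$$Mz=v\qquad\text{and}\qquad M^Hy=A^Hw. \tag{1}$$
The local biorthogonality proved in [18] assumes that the two approximations come from one matrix $M_i$. We then call the solves *matched*. Szyld and Vogel point out that this assumption may fail in practice. Two separate inner iterations, each with its own residual test, guarantee only that
$$\|v-Mz\|\le\varepsilon_1\|v\|,\qquad \|A^Hw-M^Hy\|\le\varepsilon_2\|A^Hw\|. \tag{2}$$
We call such solves *unmatched*. In this paper we determine what convergence the tolerances in (2) permit, and what is gained by matching.

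Much of the theory of flexible methods [16], [17] does not involve the adjoint. Güttel and Nyman give a sharp bound for FGMRES when $M=A$ [6], and a geometric bound when the field of values of $AM^{-1}$ excludes the origin [7]. For Hermitian positive definite problems see [5], [8], [12]. For a general matrix, however, the adjoint is indispensable. Dereziński, Epperly, and Meyer [2] show that order $\kappa$ exact products per digit are necessary and sufficient when it is available, and that order $n$ products are needed without it. Unmatched adjoints are known to cause divergence of particular iterations; see, e.g., [3].

Our results describe the passage between the two regimes of [2]. Let $\kappa$ and $\mu$ bound the condition numbers of $AM^{-1}$ and $M$, let $0<\varepsilon_1,\varepsilon_2<1$, and put
$$\theta_j=\arcsin\varepsilon_j,\qquad \theta_M=2\arctan\Big(\mu\tan\frac{\theta_2}2\Big),\qquad \theta_\kappa=2\arctan\frac{\kappa-1}{\kappa+1}.$$
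For the class of Krylov methods defined in section 2 we prove the following.

* With unmatched solves, some method converges at a rate independent of $n$ if and only if $\theta_1+\theta_M+\theta_\kappa<\pi$. We find the optimal convergence factor for all parameter values.
* If $\theta_1+\theta_M<\pi/2$, the optimal number of steps per digit is of order $\kappa^\alpha$ for large $\kappa$, where $\varphi\in(0,\pi/2)$ and
$$\alpha=\frac{\pi}{\pi-\varphi},\qquad \sin\varphi=\sin\theta_1\cos\theta_2+\frac{\mu+\mu^{-1}}2\cos\theta_1\sin\theta_2. \tag{3}$$
* With matched solves of accuracy $\varepsilon<1$ there is no threshold, and $\varphi$ is replaced by $2\arctan\varepsilon$.

The closest earlier lower bound is that of Vasin and Gasnikov [20]. They combine a fixed perturbation with potential theory to show that relative gradient errors much larger than $1/\log\kappa$ prevent full acceleration on convex quadratics, and they leave sharpness open. Our unmatched lower bound uses the same principle. It does not apply directly to matched solves, because a fixed matched preconditioner allows order $\kappa$. There we use a rank-one correction that changes at each step, in the spirit of the reflections of Knyazev and Lashuk [8].

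Our upper bounds borrow the design of iterations by conformal mapping [11], [19], the scaling of two error sources [4], quadratic constraints on errors [9], and a rational approximation of fractional powers [13].

In the next section we define the methods. In section 3 we obtain the optimal factor and the threshold. Section 4 contains the proof of (3) and a method with low storage. Matched solves are treated in section 5.

## 2. Two-sided flexible methods.

Throughout, arithmetic is exact, the norm is the 2-norm, and $\langle a,a'\rangle=a'^Ha$. We write $B=AM^{-1}$ and $r_i=b-Ax_i$. A *problem* is a triple $(A,M,b)$, of any order $n$, such that the singular values of $B$ lie in $[1/\kappa,1]$ and $\kappa_2(M)\le\mu$.

**Algorithm 2.1** (general two-sided flexible method).

> Set $x_0=0$ and $\mathcal V_0=\operatorname{span}\{r_0\}+\mathcal S$
>
> For $i=0,1,\ldots$
>
> 1. Choose $w_i\in\mathcal V_i$ and obtain $y_i\approx M^{-H}A^Hw_i$
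> 2. Choose $v_i\in\mathcal V_i+\operatorname{span}\{y_i\}$ and obtain $z_i\approx M^{-1}v_i$
> 3. Set $\mathcal V_{i+1}=\mathcal V_i+\operatorname{span}\{y_i,Az_i\}$
> 4. Choose $x_{i+1}\in\operatorname{span}\{z_0,\ldots,z_i\}$

A *method* is any rule for making these choices, with no limit on storage or on how the coefficients are found. The space $\mathcal S$ is spanned by a fixed number of auxiliary vectors, such as a shadow residual. These may depend on $n$ and $r_0$ but not on $A$ or $M$. FQMR, flexible BiCG, FGMRES, and their restarted and truncated versions are of this form.

In the unmatched case, $z_i$ and $y_i$ are any vectors satisfying (2). In the matched case,
$$y_i=M_i^{-H}A^Hw_i,\qquad z_i=M_i^{-1}v_i,\qquad \|I-MM_i^{-1}\|\le\varepsilon<1, \tag{4}$$
where $M_i$ may depend on $w_i$ and on the earlier steps. In both cases we write $s_i=B^Hw_i$ for the exact value of $y_i$.

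Our upper bounds use stationary methods. For a sequence $a_i$, let $\hat a(\zeta)=\sum_{i\ge0}a_i\zeta^i$. Given $R>1$ and rational functions $m,f$ without zeros or poles in $|\zeta|\le R$, set
$$\hat w=m\hat r,\qquad \hat v=f\hat y,\qquad \hat d=\hat z/f,\qquad x_{i+1}=x_i+d_i. \tag{5}$$
These relations are recurrences of fixed length, and they define an instance of Algorithm 2.1. Let
$$\xi_i=Md_i,\qquad h(\zeta)=\frac{1-1/\zeta}{m(\zeta)}.$$

**LEMMA 2.2.** *Suppose that $h$ takes no value in $[\kappa^{-2},1]$ for $0<|\zeta|\le R$, and that all but finitely many solves in (5) are exact. Then the series in (5) are analytic on $|\zeta|\le R$, and*
$$B\hat\xi=h\hat w+r_0/\zeta. \tag{6}$$

*Proof.* From $r_{i+1}=r_i-B\xi_i$ we have $(1-\zeta)\hat r=r_0-\zeta B\hat\xi$, which is (6). The errors $\hat e=M\hat z-\hat v$ and $\hat e'=\hat y-\hat s$ are polynomials, and
$$\big((1-\zeta)I+\zeta mBB^H\big)\hat r=r_0-\zeta B(\hat e'+\hat e/f).$$
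The matrix on the left is $I$ at $\zeta=0$. Elsewhere its eigenvalues are $\zeta m(\sigma^2-h)\ne0$, where $\sigma$ runs over the singular values of $B$. Hence $\hat r$ is analytic, and so are the other series. □

To bound $r_k$ we may always make the solves exact from step $k$ on, since this is admissible and does not change $r_k$. Lemma 2.2 then allows the use of Parseval's identity: for a Hermitian form $F$, the mean of $F(\hat a)$ over $|\zeta|=R$ equals $\sum_iR^{2i}F(a_i)$.

## 3. The optimal convergence factor.

In this section and the next the solves are unmatched. Define
$$q_1(\xi,y)=\|\xi-y\|^2-\varepsilon_1^2\|y\|^2,\qquad q_2(y,s)=\|W(y-s)\|^2-\varepsilon_2^2\|Ws\|^2.$$
If $W$ is a positive multiple of $M^H$, then (2) says that $q_1(Mz_i,v_i)\le0$ and $q_2(y_i,s_i)\le0$.

Call a pair $(W,H)$ of square matrices of equal order *admissible* if the singular values of $W$ lie in $[1,\mu]$ and $H$ is Hermitian with spectrum in $[1,\kappa^2]$. Let $\Sigma$ be the set of $\lambda\in\mathbb C$ for which there are an admissible pair and vectors $s\ne0$, $y$, $\xi$ with
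$$q_1(\xi,y)\le0,\qquad q_2(y,s)\le0,\qquad \xi=\lambda Hs. \tag{7}$$
This set depends only on $\kappa,\mu,\varepsilon_1,\varepsilon_2$.

Note that (7) forces $y\neq0$ and $\xi\neq0$. Given (7), put
$$T_1=I+\frac{(\xi-y)y^H}{\|y\|^2},\qquad T_2=I+\frac{(y-s)s^HW^HW}{\|Ws\|^2}.$$
Then $T_2s=y$ and $T_1y=\xi$, and for all vectors $a$,
$$\|(T_1-I)a\|\le\varepsilon_1\|a\|,\qquad \|W(T_2-I)a\|\le\varepsilon_2\|Wa\|. \tag{8}$$

**LEMMA 3.1.** *The set $\Sigma$ is compact, path connected, and symmetric about the real axis. It contains $[\kappa^{-2},1]$ and the disk $|\lambda-1|\le\varepsilon_1$, but not $0$.*

*Proof.* Compressing $H$ and $W^HW$ to $\operatorname{span}\{s,y,Hs\}$ shows that matrices of order three suffice. Normalizing $\|s\|=1$ then gives compactness. Symmetry follows by conjugation. The two inclusions follow from scalar examples, and $0\notin\Sigma$ because $\xi\ne0$.

For $0\le\tau\le1$, the matrices $T_j(\tau)=I+\tau(T_j-I)$ satisfy (8). Hence every eigenvalue of $H^{-1}T_1(\tau)T_2(\tau)$ lies in $\Sigma$. A continuous path of such eigenvalues joins $\lambda$ to $[\kappa^{-2},1]$. □

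Let $\Omega$ be the component of the complement of $\Sigma$ in the Riemann sphere that contains $\infty$. It is simply connected by Lemma 3.1. If $0\in\Omega$, let $\Psi$ be the conformal map of the unit disk onto $\Omega$ such that
$$\Psi(0)=\infty,\qquad \Psi(\rho)=0\quad\text{for some }\rho\in(0,1). \tag{9}$$
This defines $\rho$. If $0\notin\Omega$, set $\rho=1$.

For an infinite compact set $K$, let $E_k(K)$ be the minimum of $\max_K|p|$ over polynomials of degree at most $k$ with $p(0)=1$. By the characterization of best approximations [15], an optimal polynomial is also a weighted least squares minimizer on finitely many of its extreme points. Thus there are $\lambda_l\in K$ and $\tau_l>0$ with $\sum\tau_l=1$ such that, for all such $p$,
$$\sum_l\tau_l|p(\lambda_l)|^2\ge E_k(K)^2. \tag{10}$$

**LEMMA 3.2.** *For every method and every $k$, there are a problem and solves satisfying (2) such that $\|r_k\|\ge E_k(\Sigma)\|r_0\|$.*

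*Proof.* Step 1. Take $\lambda_l,\tau_l$ from (10) with $K=\Sigma$, and data (7) for each $\lambda_l$. The vector $H^{1/2}s$ is an eigenvector of $H^{-1/2}T_1T_2H^{-1/2}$ for $\lambda_l$.

Let $B_*,M_*,T_{1*},T_{2*}$ be the direct sums over $l$ of $H^{-1/2},W^H,T_1,T_2$. Let $b_*$ be the direct sum of the eigenvectors, scaled to have norms $\sqrt{\tau_l}$. With $P=T_{2*}B_*$ and $N=B_*T_{1*}P$, relation (10) gives
$$\|p(N)b_*\|\ge E_k(\Sigma),\qquad\|b_*\|=1. \tag{11}$$

Step 2. Take $2k+1$ copies of this space, called levels and numbered $-k,\ldots,k$. Let $B$ map each level cyclically to the next. It acts as $B_*$ from level $-1$ to level $0$, and as the identity otherwise.

Let $M,\tilde T_1,\tilde T_2$ be block diagonal, equal to $M_*,T_{1*},T_{2*}$ on level $-1$ and to the identity elsewhere. Set $A=BM$, and let $b$ equal $b_*$ on level $0$ and vanish elsewhere. This is a problem, and by (8) the solves $z=M^{-1}\tilde T_1v$ and $y=\tilde T_2B^Hw$ satisfy (2).

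Step 3. Suppose first that $\mathcal S=\{0\}$. Let $\mathcal K_i=\operatorname{span}\{b_*,\ldots,N^ib_*\}$ and $\mathcal K_{-1}=\{0\}$. We claim that for $i\le k$ the vectors of $\mathcal V_i$ are supported on levels $-i,\ldots,i$, with components in $P\mathcal K_{i-1}$ on negative levels and in $\mathcal K_i$ on the others.

This is true for $i=0$. If it holds for some $i<k$, then $y_i$ and $v_i$ are supported on levels $-i-1,\ldots,i$. Their components lie in $P\mathcal K_i$ on negative levels and in $\mathcal K_i$ on the others. Hence the component of $Az_i$ on level $0$ lies in $N\mathcal K_i$, and the claim holds for $i+1$.

It follows that the component of $r_k$ on level $0$ is $p(N)b_*$, with $p(0)=1$ and $\deg p\le k$. Now (11) applies.

For general $\mathcal S$, append a sufficiently large block on which $A=M=I$ and the solves are exact. A unitary change of basis fixing $b$ places $\mathcal S$ in the sum of $\operatorname{span}\{b\}$ and this block. The argument on the original levels is unchanged. □

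The errors in Lemma 3.2 come from fixed linear maps. To show that errors varying from step to step can do no worse, we combine the two tests in (2) into a single inequality.

**LEMMA 3.3.** *For each $\lambda\in\mathbb C\setminus\Sigma$ there are $t,c>0$ such that, for all admissible pairs and all $s,y$,*
$$t\,q_1(\lambda Hs,y)+q_2(y,s)\ge c\,(\|s\|^2+\|y\|^2). \tag{12}$$

*Proof.* Consider the set of values $(q_1(\lambda Hs,y),q_2(y,s))\in\mathbb R^2$, over all admissible pairs and all $\|s\|^2+\|y\|^2=1$. It is convex because direct sums of admissible pairs are admissible. It is compact because order three suffices.

This set does not meet the closed negative quadrant. Indeed, $q_2>0$ if $s=0$, and otherwise such a point would give $\lambda\in\Sigma$. Hence some linear functional with nonnegative coefficients has a positive minimum on the set. By compactness both coefficients can be made positive. □

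We are now ready for the first main result.

**THEOREM 3.4.** *Let the solves be unmatched, and let $\rho$ be defined as in (9).*

(i) *For every method and every $k$, there are a problem and solves satisfying (2) with $\|r_k\|\ge\rho^k\|r_0\|$.*

(ii) *If $\rho<\rho'<1$, there is a method with $\|r_k\|\le C\rho'^{\,k}\|r_0\|$ for all problems, all solves satisfying (2), and all $k$. The constant $C$ and the number of stored vectors depend only on $\kappa,\mu,\varepsilon_1,\varepsilon_2,\rho'$.*

*Proof.* If $0\in\Omega$, the maximum principle for $\zeta^kp(\Psi(\zeta))$ gives $E_k(\Sigma)\ge\rho^k$. Otherwise the maximum principle for $p$ gives $E_k(\Sigma)\ge1$. Thus (i) follows from Lemma 3.2.

For (ii), let $R=1/\rho'$ and $h(\zeta)=\Psi(\rho\zeta)$. On $|\zeta|\le R$ this function omits $\Sigma$. Its only pole is at $0$, its only zero is at $1$, and both are simple. Hence $m=(1-1/\zeta)/h$ is analytic and has no zeros there.

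Inequality (12) survives small changes of $\lambda$ and $t$, with a smaller $c$, and it is affine in $t$. A partition of unity therefore gives a continuous $t(\zeta)>0$ on $|\zeta|=R$ for which (12) holds with $\lambda=h(\zeta)$ and a single constant $c$. By the Weierstrass and Fejér–Riesz theorems, $t$ can be approximated uniformly by $|f|^2$, with $f$ a polynomial without zeros in $|\zeta|\le R$.

Replace $m$ by a Taylor polynomial and redefine $h$ accordingly. If both approximations are close enough, (12) holds on the circle with $t=|f|^2$ and $\lambda=h$. Moreover, $m$ and $1-\zeta+\sigma^2\zeta m$ remain free of zeros in the disk for all $\sigma^2\in[\kappa^{-2},1]$. Thus Lemma 2.2 applies to the method (5).

Scale $W=M^H$ to be admissible together with $H=(B^HB)^{-1}$. Since $M\hat z=f\hat\xi$ and $\hat v=f\hat y$, conditions (2) and Parseval's identity show that
$$|f|^2q_1(\hat\xi,\hat y)+q_2(\hat y,\hat s)$$
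has nonpositive mean on $|\zeta|=R$. By (6), $\hat\xi=hH\hat s+B^{-1}r_0/\zeta$. By (12), the displayed quantity is therefore at least $\frac c2(\|\hat s\|^2+\|\hat y\|^2)-C\|r_0\|^2$.

Hence the mean of $\|\hat s\|^2$ is at most $C\|r_0\|^2$. As $\hat r=B^{-H}\hat s/m$, we obtain $\sum_iR^{2i}\|r_i\|^2\le C\|r_0\|^2$. □

To decide when $\rho<1$, let $\angle(a,a')\in[0,\pi]$ be the angle in the real inner product $\operatorname{Re}\langle a,a'\rangle$. The generalized Wielandt inequality [1], [10] states that
$$\tan\tfrac12\angle(a,a')\le\kappa_2(W)\tan\tfrac12\angle(Wa,Wa').$$
Therefore, for $s\ne0$,
$$q_1(\xi,y)\le0,\quad q_2(y,s)\le0\quad\Longrightarrow\quad\angle(\xi,s)\le\theta_1+\theta_M. \tag{13}$$

The Kantorovich inequality states that $\angle(s,Hs)\le\theta_\kappa$ if $H$ is Hermitian with spectrum in $[1,\kappa^2]$. We also need its converse; cf. [8]. Let $a,s$ be unit vectors with $\langle a,s\rangle=\cos\theta$ and $0<\theta<\pi/2$. Let $U$ be a Hermitian reflection taking $s$ to $(a\cos\theta-s)/\sin\theta$. Then
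$$H=\frac{I+U\sin\theta}{1-\sin\theta} \tag{14}$$
takes $s$ to a positive multiple of $a$, and its spectrum lies in $[1,(1+\sin\theta)/(1-\sin\theta)]$. For $\theta=0$ we take $H=I$. For $\theta=\theta_\kappa$ the interval is $[1,\kappa^2]$.

**THEOREM 3.5.** *We have $\rho<1$ if and only if $\theta_1+\theta_M+\theta_\kappa<\pi$.*

*Proof.* If (7) holds with $\lambda<0$, then
$$\pi=\angle(\xi,Hs)\le\angle(\xi,s)+\angle(s,Hs)\le\theta_1+\theta_M+\theta_\kappa.$$
So if the sum is less than $\pi$, the negative real axis joins $0$ to $\infty$ outside $\Sigma$, and $\rho<1$.

Suppose that the sum is at least $\pi$. In $\mathbb R^2$, take $W=\operatorname{diag}(\mu,1)$ and
$$Ws=(\cos\tfrac a2,-\sin\tfrac a2),\qquad Wy=\cos a\,(\cos\tfrac a2,\sin\tfrac a2),\qquad 0\le a\le\theta_2.$$
Then $q_2\le0$ and $\angle(y,s)=2\arctan(\mu\tan\frac a2)$. Obtain $\xi$ by rotating $y$ further through an angle $a'\in[0,\theta_1]$ and multiplying by $\cos a'$. Then $q_1\le0$.

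Choose $a,a'$ so that the total rotation is $\pi-\theta_\kappa$. Then $\angle(-\xi,s)=\theta_\kappa$, and (14) shows that $\Sigma$ contains a negative number. A path in $\Sigma$ from $1$ to that number, followed by its mirror image in reverse, has odd winding number about $0$. Hence $0\notin\Omega$. □

For example, let $\varepsilon_1=\varepsilon_2=\varepsilon$ and $\mu\ge4/\varepsilon^2$. Then $\theta_1+\theta_M\ge\pi$. Every method can be made to stagnate for any prescribed number of steps, even on a problem where $AM^{-1}$ is unitary.

## 4. Bounds on residual norms.

Fix $\Theta_0<\pi/2$ and assume in this section that $\Theta=\theta_1+\theta_M\le\Theta_0$. The constants $c,C,\kappa_0$ now depend only on $\Theta_0$. In particular, they do not depend on $\mu$. We write $c_j=\cos\theta_j$ and $\chi=(\mu+\mu^{-1})/2$.

Put $t=\tan(\theta_2/2)$ and $x=\tan(\pi/4-\theta_1/2)$. The condition $\Theta<\pi/2$ means that $x>\mu t$, and
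$$1-\varepsilon_1c_2-\chi c_1\varepsilon_2=\frac{2(x-\mu t)(x-t/\mu)}{(1+x^2)(1+t^2)}>0.$$
Thus (3) defines an angle $\varphi\in(0,\pi/2)$. The next lemma identifies it as the largest possible argument of $\langle\xi,s\rangle$.

**LEMMA 4.1.** *Scale $W$ so that the spectrum of $W^HW$ lies in $[\nu_-,\nu_+]$, where $\nu_\pm=c_1\mu^{\pm1}/\varepsilon_2$. Let*
$$Q=\frac{q_1(\xi,y)}{\varepsilon_1c_2}+q_2(y,s).$$
*There is $c_*\in(0,1]$, depending only on $\Theta_0$, such that for all $s,y,\xi$,*
$$Q\ge2\operatorname{Re}(\omega\langle\xi,s\rangle)\quad\text{for }\omega=-\sin\varphi\pm\mathrm i\cos\varphi, \tag{15}$$
$$Q\ge2c_*(\|s\|^2+\|\xi\|^2)-2\operatorname{Re}\langle\xi,s\rangle. \tag{16}$$
*Moreover $\varphi\le\Theta$, and for a suitable such $W$ there are $s\ne0$, $y$, $\xi$ with $q_1=q_2=0$ and $\arg\langle\xi,s\rangle=\varphi$.*

*Proof.* Step 1. Let $\nu_0=\varepsilon_1/c_2<1$. Since $\cot\theta_2\ge\mu\cot\theta_M$,
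$$\nu_--\nu_0\ge\frac{c_1}{c_2}(\cot\theta_M-\tan\theta_1)=\frac{\cos\Theta}{c_2\sin\theta_M}\ge\cos\Theta. \tag{17}$$
Diagonalize $W^HW$ and consider one coordinate, with eigenvalue $\nu$. For $|\omega|=1$, completing squares gives
$$Q-2\operatorname{Re}(\omega\xi\bar s)=\frac{|\xi-y-\varepsilon_1c_2\bar\omega s|^2}{\varepsilon_1c_2}+(\nu-\nu_0)|y-\eta s|^2+\frac{\Delta|s|^2}{\nu-\nu_0}, \tag{18}$$
where $\eta=(\nu+\bar\omega)/(\nu-\nu_0)$ and
$$\begin{aligned}\Delta&=c_2^2(\nu-\nu_0)^2-|\nu+\omega|^2\\&=2\nu(-\operatorname{Re}\omega-\sin\varphi)+\varepsilon_2^2(\nu_+-\nu)(\nu-\nu_-).\end{aligned}$$
If $\operatorname{Re}\omega=-\sin\varphi$, then $\Delta\ge0$. Summing over the coordinates proves (15).

Step 2. Take $\omega=-\mathrm ie^{-\mathrm i\varphi}$ and $W^HW=\operatorname{diag}(\nu_-,\nu_+)$. In both coordinates $\Delta=0$, so $|\eta_\pm|=c_2$. Set $y_\pm=\eta_\pm s_\pm$ and $\xi=y+\varepsilon_1c_2\bar\omega s$. Then $q_1=0$, and
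$$q_2=2\sum_\pm\nu_\pm(c_2^2-\operatorname{Re}\eta_\pm)|s_\pm|^2=2c_1\varepsilon_2\sum_\pm\frac{\nu_\pm(\chi-\mu^{\pm1})}{\nu_\pm-\nu_0}|s_\pm|^2.$$
The two coefficients have opposite signs or both vanish, so $q_2=0$ for some $s\ne0$.

Now (18) gives $\operatorname{Im}(e^{-\mathrm i\varphi}\langle\xi,s\rangle)=0$, while (13) gives $\operatorname{Re}\langle\xi,s\rangle>0$. Hence $\arg\langle\xi,s\rangle=\varphi$, and $\varphi\le\angle(\xi,s)\le\Theta$.

Step 3. Take $\omega=-1$ and call the left side of (18) $Z$. The three terms on the right, together with (17), give
$$|\xi-y+\varepsilon_1c_2s|^2\le Z,\qquad|y-\eta s|^2\le\frac Z{\cos\Theta_0},\qquad|s|^2\le\frac Z{2(1-\sin\Theta_0)}.$$
Also $|\eta|\le1+1/\cos\Theta_0$. Thus $|s|^2+|\xi|^2\le CZ$, which proves (16). □

For the lower bound we need the following estimate.

**LEMMA 4.2.** *Let $0<\varphi<\pi/2$, $\alpha=\pi/(\pi-\varphi)$, and $0<\delta\le1/17$. If $K$ is a positive multiple of $e^{\mathrm i\varphi}[\delta,1]\cup e^{-\mathrm i\varphi}[\delta,1]$, then $E_k(K)\ge\exp(-39k\delta^{\alpha/2})$.*

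*Proof.* We may take the multiple to be one. Let $\deg p\le k$ and $|p|\le1$ on $K$. The function $u=k^{-1}\ln|p|$ is subharmonic. Let $u_*$ be the maximum of $\max(u,0)$ on the two segments $e^{\pm\mathrm i\varphi}[0,\delta]$.

In a sector of radius one and opening $2a$, the harmonic measure of the arc at $z$ is at most $\frac4\pi|z|^{\pi/(2a)}$. This follows by mapping the sector onto a half disk.

The Bernstein–Walsh inequality [14] for the segment $e^{\mathrm i\varphi}[0,1]$ gives $u\le u_*+\ln(3+2\sqrt2)$ on $|z|=1$. The two rays cut the unit disk into sectors of opening at most $2(\pi-\varphi)$. Hence
$$u(z)\le u_*+\tfrac94|z|^{\alpha/2},\qquad|z|\le1.$$

Next consider the disk with center $\delta e^{\mathrm i\varphi}$ and radius $16\delta$, slit along $e^{\mathrm i\varphi}[\delta,17\delta]$. On the slit $u\le0$. The segments defining $u_*$ lie within $2\delta$ of the center, where the harmonic measure of the circle is at most $\frac4\pi8^{-1/2}<\frac12$. Therefore
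$$u_*\le\tfrac12\big(u_*+\tfrac94(17\delta)^{\alpha/2}\big),$$
and $u(0)\le u_*\le39\delta^{\alpha/2}$. □

We now give an explicit method of optimal order. Its parameters are
$$L=3+\ln\kappa,\qquad\ell=\frac1{\ln L},\qquad\beta=\frac{1-2\varphi/\pi}{1+2/L},$$
$$a_j=\tfrac\beta4e^{-j\ell},\qquad a_j'=a_je^{\beta\ell}\qquad(j\in\mathbb Z).$$
Let $J$ be the least integer with $e^{(1+\beta)J\ell}\ge32\kappa^2/c_*^2$, and set
$$\gamma=a_0a_J,\qquad R=\frac{1+\gamma}{1-\gamma},\qquad\Gamma=\frac8{c_*a_0}.$$

**Algorithm 4.3.**

> Set $x_0=0$, $r_0=b$, and $p_{-1}^{(j)}=0$ for $j=0,\ldots,J$
>
> For $i=0,1,\ldots$
>
> 1. Set $p_i^{(0)}=r_i$, and for $j=1,\ldots,J$ compute
> $$p_i^{(j)}=\frac{(1+a_j')p_i^{(j-1)}+R^{-1}\big[(1-a_j)p_{i-1}^{(j)}-(1-a_j')p_{i-1}^{(j-1)}\big]}{1+a_j}$$
> 2. Set $w_i=\frac{R+1}{R\Gamma}p_i^{(J)}$
> 3. Solve $M^Hy_i=A^Hw_i$ and then $Mz_i=y_i$, both inexactly
> 4. Set $x_{i+1}=x_i+z_i$ and $r_{i+1}=r_i-Az_i$

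The outer iteration stores $J+O(1)$ vectors and uses no inner products. We state its analysis so that it also covers matched solves.

**LEMMA 4.4.** *Let $0<\varphi\le\Theta_0$ and $\kappa\ge3$. Suppose that a Hermitian form $Q(s,y,\xi)$ satisfies (15) and (16), with $c_*$ depending only on $\Theta_0$. Suppose also that $Q(s_i,y_i,Mz_i)\le0$ for all admissible solves with $v_i=y_i$, including exact ones. Then $J\le C\ln\kappa\ln\ln\kappa$, and Algorithm 4.3 satisfies*
$$\|r_k\|\le C\kappa^3\exp(-ck\kappa^{-\alpha})\|r_0\|,\qquad\alpha=\frac{\pi}{\pi-\varphi}. \tag{19}$$

*Proof.* Step 1. The algorithm is (5) with $f=1$ and
$$m=\frac{R+1}{R\Gamma}\prod_{j=1}^J\frac{\lambda+a_j'}{\lambda+a_j},\qquad h=\Gamma\,\frac{\gamma-\lambda}{1-\lambda}\prod_{j=1}^J\frac{\lambda+a_j}{\lambda+a_j'},\qquad\lambda=\frac{R-\zeta}{R+\zeta}.$$
On the upper half of $|\zeta|=R$ we have $\lambda=-\mathrm it$, with $t$ increasing from $0$ to $\infty$. The values on the lower half are the conjugates. Put
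$$I_j(t)=\int_{a_j}^{a_j'}\frac{t\,dx}{t^2+x^2}.$$
Then
$$\arg h=\frac\pi2-\arctan\frac\gamma t-\arctan t-\sum_{j=1}^JI_j(t). \tag{20}$$
This is the integral of $t/(t^2+x^2)$ over $[\gamma,1]\setminus\bigcup_{j=1}^J[a_j,a_j']$, so it lies in $(0,\pi/2)$.

Step 2. We estimate (20) for $a_J\le t\le a_0$. Poisson summation gives, for all real $u$,
$$\frac\ell2\sum_{j\in\mathbb Z}\operatorname{sech}(u+j\ell)\le\frac\pi2\Big(1+2\sum_{l\ge1}\operatorname{sech}\frac{\pi^2l}\ell\Big)\le\frac\pi2\Big(1+\frac1L\Big).$$
The substitution $x=te^u$ then shows that $\sum_{j\in\mathbb Z}I_j\le\frac{\pi\beta}2(1+1/L)$. Since $\ell\le1$, the terms absent from (20) satisfy
$$\sum_{j\le0}I_j\ge\frac t{2a_0}\,\frac{1-e^{-\beta\ell}}{1-e^{-\ell}}\ge t,\qquad\sum_{j>J}I_j\ge\frac{a_J}{2t}\,\frac{e^{\beta\ell}-1}{e^\ell-1}\ge\frac\gamma t.$$
They dominate the two arctangents in (20), and therefore
$$\arg h\ge\frac\pi2-\frac{\pi\beta}2\Big(1+\frac1L\Big)=\varphi+\frac{\pi\beta}{2L},\qquad a_J\le t\le a_0. \tag{21}$$

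Step 3. The modulus of $h$ increases strictly with $t$. The modulus of the product in $h$ is
$$\exp\Big(-\sum_{j=1}^J\int_{a_j}^{a_j'}\frac{x\,dx}{t^2+x^2}\Big).$$
This is at least $1/\sqrt2$ at $t=a_0$, and at most $\sqrt2e^{-\beta J\ell}$ at $t=a_J$. Hence
$$|h|\ge\frac4{c_*}\quad(t\ge a_0),\qquad|h|\le\frac{c_*}{2\kappa^2}\quad(t\le a_J). \tag{22}$$

Thus the image of the circle starts at a real point to the left of $[\kappa^{-2},1]$, passes through the upper half plane to $\Gamma>1$, and returns through the lower half plane. Its winding number about each point of the interval is $-1$. Since $h$ has exactly one pole in the disk, it omits the interval, and Lemma 2.2 applies.

Step 4. On the circle, let $\hat u=B\hat\xi=h\hat w+r_0/\zeta$. We have
$$\langle\hat\xi,\hat s\rangle=\langle\hat u,\hat w\rangle,\qquad\|\hat s\|\ge\|\hat w\|/\kappa,\qquad\|\hat\xi\|^2\ge\tfrac12|h|^2\|\hat w\|^2-\|r_0\|^2.$$
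Where $|h|\le c_*/(2\kappa^2)$ or $|h|\ge4/c_*$, we use (16). At the remaining points (21) applies by (22), and we use (15). For the appropriate sign,
$$\operatorname{Re}(\omega h)=|h|\sin(|\arg h|-\varphi)\ge|h|\beta/L.$$
In all three cases,
$$Q(\hat s,\hat y,\hat\xi)\ge\frac{c_*\beta}{L\kappa^2}\|\hat w\|^2-2\|\hat w\|\|r_0\|-2\|r_0\|^2.$$

The left side has nonpositive mean. So the root mean square of $\|\hat w\|$ is at most $3L\kappa^2\|r_0\|/(c_*\beta)$. Since $|m|\ge1/\Gamma$ on the circle, we obtain $R^k\|r_k\|\le C\kappa^3\|r_0\|$.

Finally, $R\ge e^{2\gamma}$ and $\gamma\ge c\kappa^{-2/(1+\beta)}$. We have $2/(1+\beta)\le\alpha+4/L$ and $\kappa^{4/L}\le e^4$, so (19) follows. The bound on $J$ is immediate from its definition. □

**THEOREM 4.5.** *Let the solves be unmatched, let $\theta_1+\theta_M\le\Theta_0<\pi/2$, and let $\alpha$ be given by (3). There are $c,C,\kappa_0>0$, depending only on $\Theta_0$, such that the following hold for $\kappa\ge\kappa_0$.*

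(i) *For every method and every $k$, there are a problem and solves satisfying (2) with*
$$\|r_k\|\ge\exp(-Ck\kappa^{-\alpha})\|r_0\|. \tag{23}$$

(ii) *Algorithm 4.3 stores at most $C\ln\kappa\ln\ln\kappa$ vectors, and it satisfies (19) for all problems and all solves satisfying (2).*

*In particular, $c\kappa^{-\alpha}\le-\ln\rho\le C\kappa^{-\alpha}$.*

*Proof.* Take the extremal vectors of Lemma 4.1. The inner product of $e^{-\mathrm i\varphi}\xi$ with $s$ is positive, and their angle is at most $\Theta$ by (13). By (14), $e^{-\mathrm i\varphi}\xi$ is a positive multiple of $H_0s$, where $H_0$ is Hermitian with spectrum in $[1,C_0]$ and $C_0=(1+\sin\Theta_0)/(1-\sin\Theta_0)$.

Use $H=\tau H_0$ in (7), with $1\le\tau\le\kappa^2/C_0$, and take conjugates. This shows that $\Sigma$ contains a set as in Lemma 4.2 with $\delta=C_0/\kappa^2$. Lemma 3.2 now gives (i).

Lemmas 4.1 and 4.4 give (ii). The last assertion follows from (i), (ii), and Theorem 3.4. □

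**COROLLARY 4.6.** *Let the solves be unmatched, and let $\varepsilon_1,\varepsilon_2,\mu$ depend on $\kappa$. Then $-\ln\rho$ is bounded below by a positive multiple of $1/\kappa$ as $\kappa\to\infty$ if and only if*
$$\varepsilon_1+\mu\varepsilon_2=O(1/\ln\kappa).$$

*Proof.* Let $e=\varepsilon_1+\mu\varepsilon_2$. If $e\le1/2$, then $\Theta\le2e\le1$, and by (3) the angle $\varphi$ lies between two constant multiples of $e$. Theorem 4.5 applies, and $\kappa^{\alpha-1}$ is bounded exactly when $e\ln\kappa$ is.

If $e>1/2$ for arbitrarily large $\kappa$, reduce both tolerances until $e=1/2$. This does not increase $\rho$, so the bound fails by the first case. □

## 5. Matched preconditioning.

We now assume (4). For the lower bound, the preconditioners must be matched at every step and must nevertheless generate the spaces of a fixed unmatched pair. A rank-one correction achieves this without increasing the error. Let
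$$g=\frac{1-\varepsilon^2}{1+\varepsilon^2}(1+\mathrm i\varepsilon),\qquad 0<\varepsilon<1.$$

**LEMMA 5.1.** *Let $G$ be diagonal with entries in $\{g,\bar g\}$, and let $s\ne0$. Define the matrix $X$ by*
$$Xv=Gv+t(v)G^2s,\qquad t(v)=\frac{\langle(G^H-G)v,s\rangle}{\langle G^2s,s\rangle}.$$
*Then $X^Hs=Gs$ and $\|X-I\|=\varepsilon$.*

*Proof.* With $a=1-\varepsilon^2$, direct computation gives
$$|g-1|=\varepsilon,\qquad\bar g^2(g-1)=\tfrac a2(g-\bar g),\qquad|g|^4=a\operatorname{Re}g^2.$$
The same identities hold with $g$ and $\bar g$ exchanged. In particular, $\operatorname{Re}\langle G^2s,s\rangle=\|s\|^2\operatorname{Re}g^2>0$, so $t(v)$ is defined.

By construction $\langle Xv,s\rangle=\langle v,Gs\rangle$ for all $v$, which is the first assertion. With $t=t(v)$, the second identity gives
$$\langle(G-I)v,G^2s\rangle=-\tfrac a2\,t\,\langle G^2s,s\rangle.$$
Hence
$$\|Xv-v\|^2=\varepsilon^2\|v\|^2+|t|^2\|s\|^2\big(|g|^4-a\operatorname{Re}g^2\big)=\varepsilon^2\|v\|^2.\qquad\square$$

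**THEOREM 5.2.** *Let the solves be matched as in (4), with $0<\varepsilon\le\varepsilon_0<1$, and let*
$$\varphi=2\arctan\varepsilon,\qquad\alpha=\frac\pi{\pi-\varphi}.$$
*There are $c,C,\kappa_0>0$, depending only on $\varepsilon_0$, such that the following hold for $\kappa\ge\kappa_0$ and every $\mu\ge1$.*

(i) *For every method and every $k$, there are a problem and matrices $M_i$ satisfying (4) for which (23) holds.*

(ii) *Algorithm 4.3, with this $\varphi$ and a suitable $c_*=c_*(\varepsilon_0)$, stores at most $C\ln\kappa\ln\ln\kappa$ vectors. It satisfies (19) for all problems and all $M_i$ satisfying (4).*

*Proof.* Step 1. Let $K=g^2[\kappa^{-2},1]\cup\bar g^2[\kappa^{-2},1]$. Since $\arg g^2=\varphi$, Lemma 4.2 gives $E_k(K)\ge\exp(-39k\kappa^{-\alpha})$.

Take $\lambda_l,\tau_l$ from (10), and write $\lambda_l=\sigma_l^2g_l^2$ with $\sigma_l\in[1/\kappa,1]$ and $g_l\in\{g,\bar g\}$. Use $2k+1$ levels as in Lemma 3.2. Let $B$ act as $\operatorname{diag}(\sigma_l)$ from each level to the next, and let $G$ act as $\operatorname{diag}(g_l)$ within each level. Set $M=I$ and $A=B$. Let $b$ equal $b_*=(\sqrt{\tau_l})$ on level $0$ and vanish elsewhere.

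At step $i$, let $M_i^{-1}$ be the matrix $X$ of Lemma 5.1 for $s=B^Hw_i$. If $w_i=0$, take $M_i^{-1}=G$ and $t=0$. Then (4) holds, and
$$y_i=GB^Hw_i,\qquad Az_i=BG\big(v_i+t(v_i)y_i\big).$$

The maps $BG$ and $GB^H$ both multiply by $D=\operatorname{diag}(\sigma_lg_l)$. The first moves one level up and the second one level down. By induction, $Az_i$ is a combination of words in these two maps applied to $b$. Each word contains either map at most $i+1$ times and contains $BG$ at least once.

A word ending on level $0$ uses the two maps equally often. The component of $r_k$ on that level is therefore $p(D^2)b_*$, with $p(0)=1$ and $\deg p\le k$. Since $D^2=\operatorname{diag}(\lambda_l)$, part (i) follows from (10). Auxiliary vectors are handled as in Lemma 3.2, with $G=gI$ on the appended block.

Step 2. Let $X_i=MM_i^{-1}$. If $v_i=y_i$, then $Mz_i=X_iX_i^Hs_i$. The matrix $X_iX_i^H$ is Hermitian with spectrum in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. Hence the form
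$$Q=\frac{\|\xi-(1+\varepsilon^2)s\|^2-4\varepsilon^2\|s\|^2}{2\varepsilon}$$
is nonpositive at every step. Since $\sin\varphi=2\varepsilon/(1+\varepsilon^2)$, we have for $|\omega|=1$
$$Q-2\operatorname{Re}(\omega\langle\xi,s\rangle)=\frac{\|\xi-(1+\varepsilon^2+2\varepsilon\bar\omega)s\|^2}{2\varepsilon}+2(1+\varepsilon^2)(-\operatorname{Re}\omega-\sin\varphi)\|s\|^2.$$
This gives (15), and with $\omega=-1$ it gives (16). Part (ii) follows from Lemma 4.4 with $\Theta_0=2\arctan\varepsilon_0$. □

For $\mu=1$ and $\varepsilon_1=\varepsilon_2=\varepsilon<1/\sqrt2$, formula (3) gives $\varphi=2\arcsin\varepsilon$. Matching then replaces the arcsine by the arctangent, a change of only third order in $\varepsilon$. For an ill-conditioned preconditioner the difference is much greater, as the values computed from the theorems in Table 1 show.

**Table 1.** *Optimal worst-case order of the number of steps per digit, for $\varepsilon_1=\varepsilon_2=\varepsilon=10^{-2}$.*

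| $\mu$ | Unmatched, (2) | Matched, (4) |
|---|---|---|
| $1$ | $\kappa^{1.006}$ | $\kappa^{1.006}$ |
| $100$ | $\kappa^{1.205}$ | $\kappa^{1.006}$ |
| $190$ | $\kappa^{1.694}$ | $\kappa^{1.006}$ |
| $600$ | stagnation for $\kappa\ge2$ | $\kappa^{1.006}$ |
| $4\times10^4$ | stagnation for $\kappa\ge1$ | $\kappa^{1.006}$ |

## 6. Conclusions.

We have determined the best worst-case convergence that a Krylov method can obtain from the two inexact solves of FQMR. With independent residual tests, the optimal factor and the threshold for convergence are known for all parameter values. The two tolerances play unequal roles: the order of exact preconditioning is retained precisely when $\varepsilon_1+\mu\varepsilon_2=O(1/\log\kappa)$. Matched solves as in (4) remove both the threshold and the dependence on $\mu$, although a fixed tolerance still raises the exponent of $\kappa$.

The lower bounds concern methods of the form of Algorithm 2.1, on matrices whose order grows with the number of steps. They do not exclude faster convergence on particular problems. The upper bounds require a priori bounds on the parameters, and they are attained by methods other than FQMR. We have not determined the order of $-\ln\rho$ when $\theta_1+\theta_M=\pi/2$, or the least storage that suffices for the optimal order.
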